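\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,cite,float,algpseudocode}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ua}{\mathcal U_{\mathrm{act}}}
\newcommand{\Ssafe}{\mathcal S}
\newcommand{\Cdel}{\mathcal C_\delta}
\newcommand{\pdel}{\pi_\theta^\delta}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

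\title{\LARGE\bf Safe Policy Gradient Beyond the Monte Carlo Rate:\\
Optimal Sample Complexity for Sampled-Data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many episodes are needed for policy optimization on an unknown nonlinear sampled-data system under weak gradient dominance, with safety enforced at all times. Sharma and Sivaranjani reach accuracy $\eps$ with $O(\eps^{-3}\log(1/\eps))$ episodes, and $\eps^{-2}$ is the optimal order for general Markov decision processes. We show that sampled-data systems admit faster rates. Suppose the safe set is a bounded subset of $\R^n$, the initial distribution and reward are known, the reward and policy are $\alpha$-H\"older in the state, and the unknown vector fields are $C^\beta$. For a sufficiently short sampling period, our algorithm uses $O(\eps^{-\max\{1,\,2n/(n+2\alpha\beta)\}})$ episodes, with an extra factor $\sqrt{\log(1/\eps)}$ when $n=2\alpha\beta$. The exponent is below two in every dimension, and we prove that no algorithm improves it. Without these regularity conditions, the algorithm uses $O(\eps^{-2})$ episodes under the original assumptions, which is also optimal. Both upper bounds require gradient dominance only on a superlevel set.
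\end{abstract}

\section{Introduction}\label{sec:intro}
Reinforcement learning (RL) on a physical plant faces two requirements. The state must stay in a safe set at all times, including between the updates of a digital controller. The number of experiments must also be small, since plant time usually costs far more than computation.

Control barrier functions (CBFs) address the first requirement~\cite{ames}, and a margin in the barrier inequality extends them to sampled-data systems~\cite{breeden}. Truncating a stochastic policy to the resulting input set makes exploration safe~\cite{suttle}. Sharma and Sivaranjani~\cite{source} combine these ideas in the policy gradient (PG) method \texttt{SASPG}. Their main theorem states that, under weak gradient dominance with residual $b_\delta$, the expected optimality gap is at most $b_\delta+\eps$ after $O(\eps^{-3}\log(1/\eps))$ episodes.

In the general PG literature, variance reduction gives $\widetilde O(\eps^{-2})$ episodes for policies with bounded scores~\cite{fatkhullin,cesani}. Natural gradients give $O(\eps^{-2})$ under Fisher non-degeneracy~\cite{mondal}. Cesani, Papini, and Restelli~\cite{cesani} prove an $\Omega(\eps^{-2})$ lower bound under weak gradient dominance, using stochastic transitions. The dominance condition itself needs care: if it holds on the whole parameter space, then every policy is already $b_\delta$-optimal~\cite{naskar}. Following~\cite{masiha}, we impose it only on a level set.

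The plant in~\cite{source} is deterministic, so each observed transition is an exact evaluation of an unknown map. In numerical integration, Bakhvalov~\cite{bakhvalov} showed that exact evaluations of a smooth function allow errors smaller than the Monte Carlo rate, through a fitted control variate. Model-based control variates are well known in RL as doubly robust estimators~\cite{jiang,huang}, and quasi-Monte Carlo PG has been studied empirically~\cite{arnold}. Optimistic methods for deterministic Lipschitz systems need no gradient dominance, but their sample exponents grow with the dimension~\cite{ni}. We know of no earlier minimax rate below $\eps^{-2}$ for PG on nonparametric plants under weak gradient dominance.

In this paper, we obtain such a rate. The main difficulty is that the state distribution changes with the policy, so a model fitted to past data can be inaccurate where it is next used. Our contributions are the following.
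\begin{itemize}
\item First, we construct unbiased gradient and Hessian estimators that correct a model's prediction. The correction is bounded by a constant times the model error at a single transition. The estimators apply only safe inputs and need only the score moments assumed in~\cite{source}.
\item Second, we select the model online and obtain a control-variate safe PG algorithm, \texttt{CVSPG}. It uses $O(\eps^{-2})$ episodes under the assumptions of~\cite{source}. Under the regularity conditions in the abstract, the exponent drops to $\max\{1,2n/(n+2\alpha\beta)\}$, which involves neither the number of inputs nor the number of policy parameters.
\item Third, we prove a lower bound with the same exponent for all $n$, $\alpha$, and $\beta$. It also shows that some regularity in the state is necessary to improve on $\eps^{-2}$.
\end{itemize}
Our bounds count plant interactions. Integrals over the known policy and over simulated models are taken to be exact, and we make no claim of computational efficiency.

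\subsection*{Organization}
Section~\ref{sec:problem} recalls the safe RL problem. Section~\ref{sec:models} introduces the models and the rule for selecting them, and Section~\ref{sec:pg} gives the estimators and the algorithm. Section~\ref{sec:conv} states the upper and lower bounds. Section~\ref{sec:gauss} treats truncated Gaussian policies. Proofs are collected in the Appendix.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $[y]_+=\max\{y,0\}$. The symbol $\nabla^i$ is the $i$th derivative in the policy parameter $\theta$, with $\nabla^0$ the identity. For $\beta>0$, the $C^\beta$ norm bounds the derivatives of order up to $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-H\"older constants of those of order $k$. Thus $\beta=1$ means bounded and Lipschitz. We write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{KL}$ for relative entropy, both with natural logarithms. The constants $c,C>0$ may change from line to line.

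\section{Problem Formulation}\label{sec:problem}
The setting and both assumptions of this section are those of~\cite{source}.

\subsection{System and Episodes}
The plant is
\begin{equation}\label{eq:plant}
 \dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\Ua\subset\R^m,
\end{equation}
where $f,g$ are unknown and locally Lipschitz, and $\Ua$ is a compact box with nonempty interior. Let $x(t;x,u)$ be the solution from $x$ under a constant input $u$. Holding each input for a period $\delta$ gives
\[
 x_{k+1}=F_\delta(x_k,u_k):=x(\delta;x_k,u_k).
\]
The reward $r$ is measurable with $|r|\le\bar r$, the discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. An \emph{episode} starts from a fresh draw $x_0\sim\mu_0$. The learner then applies finitely many inputs and observes the states and rewards. One gradient estimate in~\cite{source} costs one episode.

\subsection{Safety}
The safe set is $\Ssafe=\{h\ge0\}$ for a continuously differentiable $h$, and $\mu_0(\Ssafe)=1$. For a locally Lipschitz extended class-$\mathcal K$ function $\alpha_1$, put $\psi(x,u)=L_fh(x)+L_gh(x)u+\alpha_1(h(x))$.

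\begin{assumption}\label{ass:safety}
The learner knows $\delta_0,M_\psi>0$ and a measurable function $\underline\psi$, continuous in $u$, with the following properties on $\Ssafe\times\Ua$. We have $\psi\ge\underline\psi$, and for $0\le t\le\delta_0$ the solution exists and satisfies $\psi(x(t;x,u),u)\ge\psi(x,u)-M_\psi t$.
\end{assumption}

Define
\[
 \Cdel(x)=\{u\in\Ua:\underline\psi(x,u)\ge M_\psi\delta\}
\]
and $m_{\mathrm{act}}=\inf_{x\in\Ssafe}\max_{u\in\Ua}\underline\psi(x,u)$. Throughout, Assumption~\ref{ass:safety} is in force and
\begin{equation}\label{eq:period}
 0<\delta\le\delta_0,\qquad M_\psi\delta<m_{\mathrm{act}}.
\end{equation}
We use two facts from~\cite[Sec.~III]{source}. The set $\Cdel(x)$ has positive volume for every $x\in\Ssafe$. Moreover, for $x_0\in\Ssafe$,
\begin{equation}\label{eq:safe}
 u_k\in\Cdel(x_k)\ \ \forall k
 \quad\Longrightarrow\quad x(t)\in\Ssafe\ \ \forall t\ge0,
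\end{equation}
however the inputs are chosen.

\subsection{Safe RL Problem}
Given a jointly measurable base density $\pi_\theta(u\mid x)$, $\theta\in\R^p$, let $\pdel(\cdot\mid x)$ be its normalized restriction to $\Cdel(x)$, extended by zero. Its score is $s_\theta=\nabla\log\pdel$. The objective is
\[
 J_\delta(\theta)=\E_\theta\sum_{k\ge0}\gamma^kr(x_k,u_k),
 \qquad J_\delta^*=\sup_\theta J_\delta(\theta),
\]
where $\E_\theta$ refers to $u_k\sim\pdel(\cdot\mid x_k)$. A trajectory up to step $k$ has density $p_{\theta,k}=\prod_{i=0}^k\pdel(u_i\mid x_i)$ with respect to $\mu_0(dx_0)\,du_0\cdots du_k$.

\begin{assumption}[Policy Regularity]\label{ass:policy}
For $x\in\Ssafe$ and $u\in\Cdel(x)$, the density $\pi_\theta(u\mid x)$ is positive and twice continuously differentiable in $\theta$. The first two derivatives of $\pi_\theta(\cdot\mid x)$ on $\Cdel(x)$, and of each $p_{\theta,k}$, have integrable majorants on compact parameter sets. For all $\theta$, $x\in\Ssafe$, and $u\sim\pdel(\cdot\mid x)$,
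\[
 \E\norm{s_\theta(x,u)}^2\le M_{s,2},\qquad
 \E\norm{\nabla s_\theta(x,u)}\le M_{D_s}.
\]
\end{assumption}
We set $G:=(M_{s,2}+M_{D_s})^{1/2}$.

\section{Model Regularity and Selection}\label{sec:models}
\subsection{Models and Residuals}
Let $\mathcal Z=\{(x,u):x\in\Ssafe,\ u\in\Cdel(x)\}$. A \emph{model} $P$ is a pair of measurable maps $F^P:\mathcal Z\to\Ssafe$ and $r^P:\mathcal Z\to[-\bar r,\bar r]$. By~\eqref{eq:safe}, the true pair $P^\star=(F_\delta,r)$ is a model. Let $V^P_\theta(x)$ be the discounted value of $\pdel$ in $P$, and put $J^P(\theta)=\int V^P_\theta\,d\mu_0$. Computing these quantities requires no plant interaction.

The \emph{residual} of $P$ at $z\in\mathcal Z$ is
\begin{equation}\label{eq:residual}
\begin{aligned}
 R^P_\theta(z):={}&r(z)-r^P(z)\\
 &+\gamma\bigl[V^P_\theta(F_\delta(z))-V^P_\theta(F^P(z))\bigr].
\end{aligned}
\end{equation}
One observed transition from $z$ determines it for every $\theta$. For $\alpha\in(0,1]$, we compare models through the pseudometrics
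\[
 \rho_z(P,P')=|r^P(z)-r^{P'}(z)|+\norm{F^P(z)-F^{P'}(z)}^\alpha
\]
and $\rho=\sup_z\rho_z$. The next assumption is needed only for rates faster than $\eps^{-2}$.

\begin{assumption}[State Regularity]\label{ass:state}
The learner knows $\mu_0$, a set $\Theta\subseteq\R^p$, and a class $\mathcal P\ni P^\star$ of models. The following hold with known constants for all $P\in\mathcal P$, $\theta\in\Theta$, $x,x'\in\Ssafe$, and $u\in\Cdel(x)\cap\Cdel(x')$.
\begin{enumerate}[label=(\roman*),ref=\roman*]
\item\label{it:holder} $|r^P(x,u)-r^P(x',u)|\le L_r\norm{x-x'}^\alpha$, and
\begin{multline*}
 \sum_{i=0}^2\int\norm{\nabla^i\pdel(v\mid x)-\nabla^i\pdel(v\mid x')}\,dv\\
 \le L_\pi\norm{x-x'}^\alpha.
\end{multline*}
\item\label{it:flow} $\norm{F^P(x,u)-F^P(x',u)}\le e^{\ell\delta}\norm{x-x'}$, where $\ell\ge0$ and $\gamma e^{\alpha\ell\delta}<1$.
\item\label{it:entropy} $\mathcal P$ has $\rho$-diameter at most $D$. For some $d>0$ and every $\eta\in(0,D]$, it has a partition into at most $\exp(C_{\mathcal P}\eta^{-d})$ cells of diameter at most $\eta$.
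\end{enumerate}
\end{assumption}

The policy condition is stated in $L^1$, so it allows the jump of $\pdel$ at the boundary of $\Cdel(x)$. We verify it for Gaussian policies in Section~\ref{sec:gauss}. Conditions (\ref{it:flow}) and (\ref{it:entropy}) will follow from a bound on the smoothness of $f$ and $g$ and a short sampling period.

\begin{lemma}\label{lem:value}
Under Assumption~\ref{ass:policy}, $V_\theta^P(x)$ is twice continuously differentiable in $\theta$ for every model $P$, with derivatives bounded uniformly in $(\theta,x)$. In particular, $\norm{\nabla^2J_\delta}\le L:=2\bar rG^2H^3$.

If Assumption~\ref{ass:state} also holds, choose $\kappa\in(0,1]$ with $q:=\gamma e^{\alpha\ell\delta+\kappa G}<1$ and set
\begin{equation}\label{eq:Lambda}
 \Lambda:=\frac2{\kappa^2}\Bigl(1+\frac{\bar rL_\pi+e^{\kappa G}L_r}{(1-q)^2}\Bigr).
\end{equation}
Then, for $P\in\mathcal P$, $\theta\in\Theta$, and $z\in\mathcal Z$,
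\begin{equation}\label{eq:resbound}
 \max_{0\le i\le2}\norm{\nabla^iR^P_\theta(z)}\le\Lambda\,\rho_z(P,P^\star).
\end{equation}
\end{lemma}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:value}).

\subsection{Online Model Selection}
We need models whose total squared error is small along an adaptively generated sequence of transitions. They must belong to $\mathcal P$, so that~\eqref{eq:resbound} applies. This is a proper online regression problem. Multiscale proper learners are due to Daskalakis and Golowich~\cite{daskalakis}, and entropy bounds for realizable online regression appear in~\cite{doron}. We prove the version needed here directly, using a multiscale entropy in the spirit of~\cite{bubeck}.

Fix a number of rounds $N\ge2$. Put $j_*=\lceil d^{-1}\log_2N\rceil$ and $\eta_j=2^{-j}D$. For $1\le j\le j_*$, let $\mathcal A_j$ be the partition in Assumption~\ref{ass:state}(\ref{it:entropy}) at scale $\eta_j$. Let $\mathcal V_1$ contain one model from each cell of $\mathcal A_{j_*}$. A distribution $w$ on $\mathcal V_1$ induces a distribution $w^{(j)}$ on the cells of $\mathcal A_j$, and we define
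\[
 \Psi(w)=\sum_{j=1}^{j_*}\eta_j^2\operatorname{Ent}(w^{(j)}).
\]
In round $t$, the \emph{selector} proposes a maximizer $w_t$ of $\Psi$ among distributions on $\mathcal V_t$. After observing the reward and successor state at some $z_t\in\mathcal Z$, it sets
\[
 \mathcal V_{t+1}=\{P\in\mathcal V_t:\rho_{z_t}(P,P^\star)\le\eta_{j_*}\}.
\]

\begin{lemma}\label{lem:select}
Under Assumption~\ref{ass:state}, every sequence $z_1,\dots,z_N$ satisfies
\[
 \sum_{t=1}^N\E_{P\sim w_t}\bigl[\rho_{z_t}(P,P^\star)^2\bigr]\le\mathcal B(N),
\]
where $\mathcal B(N):=4N\eta_{j_*}^2+16C_{\mathcal P}\sum_{j=1}^{j_*}\eta_j^{2-d}$. This bound is $O(N^{1-2/d})$ for $d>2$, $O(\log N)$ for $d=2$, and $O(1)$ for $d<2$.
\end{lemma}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:select}).

Because the lemma holds for every sequence, we never have to compare the state distributions of different policies.

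Without Assumption~\ref{ass:state}, we use the \emph{null selector}. It always returns the model with $r^P=0$ and $F^P(x,u)=x$, for which $J^P=0$ and $R_\theta^P=r$. In this case we set $\Lambda=1$ and $\mathcal B(N)=N\bar r^2$.

\section{Control-Variate Safe Policy Gradient}\label{sec:pg}
\subsection{Safe Gradient and Hessian Estimation}
We use the plant to estimate the first two derivatives of $J_\delta-J^P$. Under Assumption~\ref{ass:policy}, the usual on-policy Hessian estimator can have infinite variance. We therefore change the sampling law, as in active importance sampling~\cite{papini}. Our change of measure is a Doob transform that can be carried out step by step without knowing the plant.

Along a trajectory, write $s_k=s_\theta(x_k,u_k)$, $S_k=\sum_{i=0}^ks_i$, and $T_k=\sum_{i=0}^k\nabla s_i$. Put
\[
 c_\theta(x)=\int\bigl(\norm{s_\theta}^2+\norm{\nabla s_\theta}\bigr)\pdel(u\mid x)\,du\le G^2.
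\]
With $\Gamma:=H+G^2H^2$, draw a horizon $K\ge0$ from
\begin{equation}\label{eq:K}
 \Pr(K=k)=\gamma^k\bigl(1+(k+1)G^2\bigr)/\Gamma.
\end{equation}
Let $W_{-1}=1+(K+1)G^2$ and, for $0\le k\le K$,
\begin{equation}\label{eq:W}
 W_k=W_{-1}+\norm{S_k}^2+\sum_{i=0}^k\bigl(\norm{\nabla s_i}-c_\theta(x_i)\bigr).
\end{equation}
Given the history up to $x_k$, this is a known function $W_k(u)$ of the next input. We draw $u_k$ from the density
\begin{equation}\label{eq:tilt}
 \pdel(u\mid x_k)\,W_k(u)/W_{k-1}.
\end{equation}
Finally, with $z=(x_K,u_K)$, $R=R_\theta^P(z)$, and $S=S_K$, we form
\begin{equation}\label{eq:Y}
\begin{aligned}
 Y_1&=\frac{\Gamma}{W_K}\bigl(RS+\nabla R\bigr),\\
 Y_2&=\frac{\Gamma}{W_K}\bigl(R\,(SS^\top+T_K)+S(\nabla R)^\top\\
 &\hspace{5em}+(\nabla R)S^\top+\nabla^2R\bigr).
\end{aligned}
\end{equation}
Algorithm~\ref{alg:probe} lists these steps. The model $P$ has no influence on the applied inputs.

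\begin{algorithm}[htb]
\caption{\texttt{SafeProbe}: Residual Estimator}\label{alg:probe}
\begin{algorithmic}[1]
\Require $\theta$
\State Draw $P$ from the selector's current distribution
\State Independently draw $K$ from~\eqref{eq:K} and $x_0\sim\mu_0$
\For{$k=0,\dots,K$}
 \State Draw $u_k$ from~\eqref{eq:tilt} and hold it for time $\delta$
\EndFor
\State Pass the transition from $(x_K,u_K)$ to the selector
\State \Return $P$ and the estimates $Y_1,Y_2$ in~\eqref{eq:Y}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:policy}, \eqref{eq:tilt} is a probability density on $\Cdel(x_k)$, and $\E[K+1]\le2H$. For $i=1,2$,
\begin{align}
 \E[Y_i\mid P]&=\nabla^iJ_\delta(\theta)-\nabla^iJ^P(\theta),\label{eq:mean}\\
 \norm{Y_i}&\le2\Gamma\max_{0\le j\le2}\norm{\nabla^jR_\theta^P(z)}.\label{eq:Ybound}
\end{align}
\end{lemma}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:est}).

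\subsection{CVSPG Algorithm}
Algorithm~\ref{alg:main} runs in stages. Each stage estimates the gradient once, then tracks it along a path of length $a_\delta$, the dominance constant of Section~\ref{sec:conv}. Normalized steps with recursive tracking come from~\cite{fang}, and Hessian corrections for PG from~\cite{shen,fatkhullin}.

In our update, the model supplies its exact gradient increment, and only the residual Hessian is evaluated at a random point. Evaluating the whole Hessian there would add noise that does not shrink with the model error. If $v_t=0$, we read $v_t/\norm{v_t}$ as a fixed unit vector.

\begin{algorithm}[htb]
\caption{\texttt{CVSPG}: Control-Variate Safe PG}\label{alg:main}
\begin{algorithmic}[1]
\Require $\theta_0$, $a_\delta$, stage sizes $N_1,\dots,N_I$
\For{$i=1,\dots,I$}
 \State $N\gets N_i$, \ $\vartheta_0\gets\theta_{i-1}$, \ $v_0\gets0$
 \State Restart the selector for $2N$ rounds
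 \For{$j=1,\dots,N$}
  \State $(P,Y_1,Y_2)\gets\texttt{SafeProbe}(\vartheta_0)$
  \State $v_0\gets v_0+(\nabla J^P(\vartheta_0)+Y_1)/N$
 \EndFor
 \For{$t=0,\dots,N-1$}
  \State $\vartheta_{t+1}\gets\vartheta_t+(a_\delta/N)\,v_t/\norm{v_t}$
  \State Draw $\bar\vartheta$ uniformly on $[\vartheta_t,\vartheta_{t+1}]$
  \State $(P,Y_1,Y_2)\gets\texttt{SafeProbe}(\bar\vartheta)$
  \State $v_{t+1}\gets v_t+\nabla J^P(\vartheta_{t+1})-\nabla J^P(\vartheta_t)$
  \Statex \hspace{8em}${}+Y_2(\vartheta_{t+1}-\vartheta_t)$
 \EndFor
 \State $\theta_i\gets\vartheta_N$
\EndFor
\State \Return $\pi^\delta_{\theta_I}$
\end{algorithmic}
\end{algorithm}

\section{Convergence, Sample Complexity, and Optimality}\label{sec:conv}
\begin{assumption}[Level-Set Gradient Dominance]\label{ass:gd}
There are known $a_\delta,\Delta>0$ and some $b_\delta\ge0$ such that $J_\delta^*-J_\delta(\theta_0)\le b_\delta+\Delta$, and
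\begin{equation}\label{eq:gd}
 J_\delta^*-J_\delta(\theta)\le a_\delta\norm{\nabla J_\delta(\theta)}+b_\delta
\end{equation}
whenever $J_\delta^*-J_\delta(\theta)\le b_\delta+2\Delta$.
\end{assumption}

In~\cite{source}, inequality~\eqref{eq:gd} is assumed on all of $\R^p$. That implies Assumption~\ref{ass:gd} with $\Delta=2\bar rH$. Since $J_\delta$ is bounded, it also forces $J_\delta^*-\inf J_\delta\le b_\delta$~\cite[Thm.~3.5]{naskar}. The level-set version avoids this degeneracy: the problems in Theorem~\ref{thm:lower} satisfy it with $b_\delta=0$ and a nonconstant return.

For $0<\eps\le\Delta$, let $I=\lceil\log(2\Delta/\eps)\rceil$ and
\begin{equation}\label{eq:omega}
 \omega(N)=\frac{4a_\delta(1+a_\delta)\Gamma\Lambda\sqrt{\mathcal B(2N)}+La_\delta^2/2}{N}.
\end{equation}
We take $N_i$ to be the least positive integer with
\begin{equation}\label{eq:schedule}
 \omega(N_i)\le\zeta_i:=\frac{\eps}{16}\,e^{(I-i)/2}.
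\end{equation}

\begin{theorem}[Finite-Time Convergence]\label{thm:main}
Let Assumptions~\ref{ass:safety}, \ref{ass:policy}, and~\ref{ass:gd} and condition~\eqref{eq:period} hold. In both cases below, Algorithm~\ref{alg:main} keeps $x(t)\in\Ssafe$ and $u(t)\in\Ua$ throughout every episode, and
\[
 J_\delta^*-\E[J_\delta(\theta_I)]\le b_\delta+\eps.
\]
It uses $N_{\rm tot}=2\sum_iN_i$ episodes, and at most $2HN_{\rm tot}$ sampling intervals in expectation.
\begin{enumerate}[label=(\alph*)]
\item With the null selector, $N_{\rm tot}=O(\eps^{-2})$.
\item Suppose Assumption~\ref{ass:state} holds and $\Theta$ contains the closed ball of radius $a_\delta I$ about $\theta_0$. With the selector of Lemma~\ref{lem:select},
\[
 N_{\rm tot}=\begin{cases}
 O\bigl((\Lambda/\eps)^{2d/(d+2)}\bigr),&d>2,\\
 O\bigl((\Lambda/\eps)\sqrt{\log(2+\Lambda/\eps)}\bigr),&d=2,\\
 O(\Lambda/\eps),&d<2.
 \end{cases}
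\]
The implied constants do not depend on $\eps$ or $\Lambda$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:main}).

We now specialize to a plant about which only a smoothness bound is known. Let $\Ssafe$ lie in a compact cube $\mathcal Q$, and let the entries of $f,g$ have $C^\beta(\mathcal Q)$ norm at most a known $B$, where $\beta\ge1$. Let $\ell$ be a Lipschitz constant of $f+gu$ on $\mathcal Q$ that is valid for all such pairs and all $u\in\Ua$.

\begin{corollary}[Smooth Plants]\label{cor:holder}
In this setting, let Assumptions~\ref{ass:safety}, \ref{ass:policy}, and~\ref{ass:gd} and condition~\eqref{eq:period} hold, and let $\alpha\ell\delta<\log(1/\gamma)$. Suppose $\mu_0$ and $r$ are known, and $r$ and the policy satisfy Assumption~\ref{ass:state}(\ref{it:holder}) with $\Theta=\R^p$. Then the guarantees of Theorem~\ref{thm:main} hold with
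\begin{equation}\label{eq:rate}
 N_{\rm tot}=O\bigl(\eps^{-\max\{1,\;2n/(n+2\alpha\beta)\}}\bigr),
\end{equation}
multiplied by $\sqrt{\log(1/\eps)}$ if $n=2\alpha\beta$.

If instead $r$ is unknown, with a known bound on its $C^\alpha(\mathcal Q\times\Ua)$ norm, then Theorem~\ref{thm:main}(b) applies with $d=(n+m)/\alpha$.
\end{corollary}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:cor}).

For example, take $n=4$ and $\alpha=1$. The bound is $O(\eps^{-4/3})$ for Lipschitz vector fields and $O(\eps^{-1})$ when $\beta>2$.

\begin{remark}
On a bounded set, a H\"older condition remains valid when its exponent is lowered. The condition $\alpha\ell\delta<\log(1/\gamma)$ can therefore always be met by decreasing $\alpha$. Hence every sampling period allowed by~\eqref{eq:period} gives an exponent strictly below two.
\end{remark}

The next theorem shows that these exponents are optimal. It covers randomized learners that know everything except $f$, apply arbitrary inputs, observe entire continuous-time trajectories, and return a parameter $\hat\theta$.

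\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $n\ge1$, $\beta\ge1$, $\alpha\in[0,1]$, $\gamma\in(0,1)$, and $\delta>0$. There is $c>0$ such that, for every integer $N\ge1$, some finite family of problems with $m=p=1$, differing only in $f$, has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its members satisfy the hypotheses of Corollary~\ref{cor:holder} if $\alpha>0$, and those of Theorem~\ref{thm:main}(a) if $\alpha=0$. Here $b_\delta=0$, and all constants are independent of $N$.
\item Any learner that uses at most $N$ episodes in expectation on each member has, on some member,
\[
 J_\delta^*-\E[J_\delta(\hat\theta)]\ge c\,N^{-\min\{1,\;1/2+\alpha\beta/n\}}.
\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:lower}).

Thus~\eqref{eq:rate} is the minimax order in $\eps$ when $n\ne2\alpha\beta$. At $n=2\alpha\beta$, a gap of $\sqrt{\log(1/\eps)}$ remains. The case $\alpha=0$ shows that Theorem~\ref{thm:main}(a) is optimal for measurable rewards, even when the plant is smooth.

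\section{Truncated Gaussian Example}\label{sec:gauss}
A standard base policy, used in the experiment of~\cite{source}, is a Gaussian centered at a feedback law that is affine in its gains. We verify our policy conditions for such a policy when it is truncated to $\Cdel(x)$ on a bounded safe set.

\begin{proposition}\label{prop:gauss}
Let $\Ssafe$ be bounded. Let $\underline\psi$ be concave in $u$ and Lipschitz in $x$, uniformly over $u\in\Ua$. Let $\pi_\theta(\cdot\mid x)=\mathcal N(\Phi(x)\theta+\phi_0(x),\Sigma)$, with $\Phi,\phi_0$ Lipschitz and $\Sigma$ positive definite. Then Assumption~\ref{ass:policy} holds. For every bounded $\Theta$, the policy condition in Assumption~\ref{ass:state}(\ref{it:holder}) holds with $\alpha=1$ and $L_\pi\le C(1+\sup_\Theta\norm\theta)$.
\end{proposition}
\noindent\emph{Proof:} See the Appendix, item~(\ref{pf:gauss}).

Concavity holds in particular when $\underline\psi$ is affine in $u$, as $\psi$ is. On the ball required by Theorem~\ref{thm:main}(b), formula~\eqref{eq:Lambda} gives $\Lambda=O(\log(1/\eps))$. Under the remaining hypotheses of Corollary~\ref{cor:holder} with $\alpha=1$, these policies are therefore optimized safely with $\widetilde O(\eps^{-\max\{1,2n/(n+2\beta)\}})$ episodes.

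\section{Conclusion}
We lowered the sample complexity of intersample-safe policy optimization from $O(\eps^{-3}\log(1/\eps))$ to $O(\eps^{-2})$ under the assumptions of~\cite{source}. For problems that are regular in the state, we showed that the optimal exponent is $\max\{1,2n/(n+2\alpha\beta)\}$, below the limit for stochastic transitions. The faster rate uses exact state measurements and a known initial distribution, and our selector maintains exponentially many models. Efficient selectors, unbounded safe sets, and the logarithmic gap at $n=2\alpha\beta$ are left for future work.

\appendices
\section{Proofs}
We abbreviate $\pdel,J_\delta,a_\delta,b_\delta$ to $\pi,J,a,b$.

\begin{enumerate}[label=(\roman*),ref=\roman*,leftmargin=0pt,itemindent=2em,labelwidth=1.5em,labelsep=0.5em,itemsep=6pt,listparindent=1em]

\item\label{pf:value}\textbf{Proof of Lemma~\ref{lem:value}.}
By Assumption~\ref{ass:policy}, the normalizer of $\pi(\cdot\mid x)$ is positive and twice continuously differentiable. Hence $\pi(\cdot\mid x)$ and its first two derivatives have integrable majorants, locally uniformly in $\theta$. In particular, the score has mean zero. The identities
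\begin{equation}\label{eq:dpi}
 \nabla\pi=\pi s_\theta,\qquad
 \nabla^2\pi=\pi\,(s_\theta s_\theta^\top+\nabla s_\theta)
\end{equation}
give $\int\norm{\nabla^i\pi}\,du\le G^i$ for $i\le2$.

Let $V_k(x)$ be the expected reward at step $k$ in model $P$, starting from $x$. Then $V_k(x)=\int\pi(u\mid x)Q_k(x,u)\,du$, where $Q_0=r^P$ and $Q_k=V_{k-1}\circ F^P$. By induction, using dominated convergence and the product rule, $V_k$ is twice continuously differentiable in $\theta$ with
\[
 \norm{\nabla^iV_k(x)}\le\bar r\,((k+1)G)^i,\qquad i\le2.
\]
So $V_\theta^P=\sum_k\gamma^kV_k$ can be differentiated twice term by term. Since $\sum_k\gamma^k(k+1)^2\le2H^3$, the first part follows.

For the second part, fix $\theta\in\Theta$. For a scalar function $v$ of the parameter, put
\[
 |v|_\kappa=|v(\theta)|+\kappa\norm{\nabla v(\theta)}+\tfrac12\kappa^2\norm{\nabla^2v(\theta)}.
\]
The product rule gives $|vv'|_\kappa\le|v|_\kappa|v'|_\kappa$. The bounds above give $\int|\pi(u\mid x)|_\kappa\,du\le e^{\kappa G}$ and $|Q_k|_\kappa\le\bar re^{k\kappa G}$.

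Consider the integrand of $V_k(x)-V_k(x')$, with primes denoting evaluation at $x'$. On $\Cdel(x)\cap\Cdel(x')$ it equals $(\pi-\pi')Q_k+\pi'(Q_k-Q_k')$. On the symmetric difference, one density vanishes identically in $\theta$, so the integrand is $(\pi-\pi')Q_k$ or $(\pi-\pi')Q_k'$. Therefore
\[
 [V_k]:=\sup_{x\ne x'}\frac{|V_k(x)-V_k(x')|_\kappa}{\norm{x-x'}^\alpha}
\]
satisfies
\begin{align*}
 [V_0]&\le\bar rL_\pi+e^{\kappa G}L_r,\\
 [V_k]&\le\bar rL_\pi e^{k\kappa G}+e^{\kappa G+\alpha\ell\delta}[V_{k-1}].
\end{align*}
Induction gives $\gamma^k[V_k]\le(k+1)q^k(\bar rL_\pi+e^{\kappa G}L_r)$. Summing over $k$ and substituting in~\eqref{eq:residual} yields $|R^P(z)|_\kappa\le\frac12\kappa^2\Lambda\rho_z(P,P^\star)$. Since $\kappa\le1$, this implies~\eqref{eq:resbound}.\hfill$\square$

\item\label{pf:select}\textbf{Proof of Lemma~\ref{lem:select}.}
The representative of the finest cell containing $P^\star$ is never removed, so $\mathcal V_t\ne\emptyset$.

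The maximizer $w_t$ has full support on $\mathcal V_t$. Indeed, mixing in a missing model with small weight $\tau$ would raise the finest entropy by at least $\tau\log(1/\tau)-O(\tau)$. By concavity, it would lower the other entropies by at most $O(\tau)$.

Hence the derivative of $\Psi$ at $w_t$ vanishes in the direction $w_{t+1}-w_t$. The Bregman divergence of $-\operatorname{Ent}$ is $\operatorname{KL}$, so
\begin{equation}\label{eq:pyth}
 \Psi(w_t)-\Psi(w_{t+1})=\sum_j\eta_j^2\operatorname{KL}\bigl(w_{t+1}^{(j)}\,\big\|\,w_t^{(j)}\bigr).
\end{equation}

Write $\rho_t(P)=\rho_{z_t}(P,P^\star)$. If $\rho_t(P)>2\eta_j$, then every $P'$ in the same cell of $\mathcal A_j$ has $\rho_t(P')>\eta_j\ge\eta_{j_*}$, so that cell is emptied. Thus $w_{t+1}^{(j)}$ is supported on cells of total $w_t$-mass at most $1-w_t\{\rho_t>2\eta_j\}$. Jensen's inequality gives
\begin{align*}
 \operatorname{KL}\bigl(w_{t+1}^{(j)}\,\big\|\,w_t^{(j)}\bigr)
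 &\ge-\log\bigl(1-w_t\{\rho_t>2\eta_j\}\bigr)\\
 &\ge w_t\{\rho_t>2\eta_j\}.
\end{align*}

We always have $\rho_t\le D=2\eta_1$. If $\rho_t>2\eta_{j_*}$, the least $j$ with $\rho_t>2\eta_j$ therefore satisfies $\rho_t\le4\eta_j$. Consequently,
\[
 \rho_t^2\le4\eta_{j_*}^2+16\sum_j\eta_j^2\mathbf 1\{\rho_t>2\eta_j\}.
\]
Together with~\eqref{eq:pyth}, this gives
\[
 \E_{w_t}[\rho_t^2]\le4\eta_{j_*}^2+16\bigl(\Psi(w_t)-\Psi(w_{t+1})\bigr).
\]
Sum over $t$ and use $0\le\Psi\le C_{\mathcal P}\sum_j\eta_j^{2-d}$. The three orders of growth follow from $N^{1/d}\le2^{j_*}\le2N^{1/d}$.\hfill$\square$

\item\label{pf:est}\textbf{Proof of Lemma~\ref{lem:est}.}
Since $c_\theta\le G^2$, for $0\le k\le K$ we have
\begin{equation}\label{eq:Wlow}
 W_k\ge1+\norm{S_k}^2+\norm{T_k}.
\end{equation}
With $S_{-1}=0$, the increment $W_k-W_{k-1}$ equals
\[
 2S_{k-1}^\top s_k+\norm{s_k}^2+\norm{\nabla s_k}-c_\theta(x_k),
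\]
which has mean zero under $\pi(\cdot\mid x_k)$. So~\eqref{eq:tilt} is a probability density on $\Cdel(x_k)$. Also,
\[
 \E[K+1]\le(H^2+2G^2H^3)/\Gamma\le2H.
\]
The ratios in~\eqref{eq:tilt} telescope. Hence the joint density of $\{K=k\}$ and the trajectory is
\begin{equation}\label{eq:joint}
 \gamma^kp_{\theta,k}W_k/\Gamma.
\end{equation}

The Bellman equation for $V_\theta^P$ gives
\begin{multline*}
 \E_\theta R_\theta^P(x_k,u_k)\\
 =\E_\theta\bigl[r(x_k,u_k)+\gamma V_\theta^P(x_{k+1})-V_\theta^P(x_k)\bigr].
\end{multline*}
Multiplying by $\gamma^k$ and summing, we obtain
\begin{equation}\label{eq:sim}
 J(\theta)-J^P(\theta)=\sum_{k\ge0}\gamma^k\int p_{\theta,k}\,R_\theta^P(x_k,u_k).
\end{equation}
By Lemma~\ref{lem:value}, the residual and its first two derivatives are uniformly bounded. Assumption~\ref{ass:policy} thus allows two differentiations under each integral. The resulting terms are $O((k+1)\gamma^k)$ uniformly in $\theta$, because the scores are martingale differences and $\E_\theta[\norm{S_k}^2+\norm{T_k}]\le(k+1)G^2$. So~\eqref{eq:sim} can be differentiated twice term by term.

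Now use $\nabla p_{\theta,k}=p_{\theta,k}S_k$ and $\nabla^2p_{\theta,k}=p_{\theta,k}(S_kS_k^\top+T_k)$. Comparison with~\eqref{eq:Y} and~\eqref{eq:joint} proves~\eqref{eq:mean}. Finally, \eqref{eq:Wlow} shows that both $1+\norm{S_K}$ and $(1+\norm{S_K})^2+\norm{T_K}$ are at most $2W_K$, which proves~\eqref{eq:Ybound}.\hfill$\square$

\item\label{pf:main}\textbf{Proof of Theorem~\ref{thm:main}.}
Safety and the expected number of sampling intervals follow from Lemma~\ref{lem:est} and~\eqref{eq:safe}. Each stage travels a distance $a$, so all probed parameters lie within $aI$ of $\theta_0$.

\emph{Tracking error.} Fix a stage of size $N$, and put $e_t=v_t-\nabla J(\vartheta_t)$. Index its probes by $j=1,\dots,2N$. Let $P_j$ and $z_j$ be the model and the final state-input pair of probe $j$. Set $Z_j=Y_1/N$ for the first $N$ probes and $Z_j=Y_2(\vartheta_{t+1}-\vartheta_t)$ for $j=N+1+t$. Let $\mathcal F_j$ be generated by $P_j$ and all earlier probes. It does not include the current draw of $\bar\vartheta$.

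By~\eqref{eq:mean}, $\E[Z_j\mid\mathcal F_j]=\nabla(J-J^{P_j})(\vartheta_0)/N$ for $j\le N$. For $j=N+1+t$, integration along the segment gives
\[
 \E[Z_j\mid\mathcal F_j]=\nabla(J-J^{P_j})(\vartheta_{t+1})-\nabla(J-J^{P_j})(\vartheta_t).
\]
Hence $e_t=\sum_{j\le N+t}(Z_j-\E[Z_j\mid\mathcal F_j])$. These are martingale differences, so $\E\norm{e_t}^2\le\sum_{j\le2N}\E\norm{Z_j}^2$.

In case (b), \eqref{eq:resbound} and~\eqref{eq:Ybound} give
\[
 \norm{Z_j}\le2(1+a)\Gamma\Lambda\,\rho_{z_j}(P_j,P^\star)/N.
\]
Given the earlier probes, $P_j\sim w_j$ is independent of $z_j$. Lemma~\ref{lem:select} therefore yields $\sum_j\E[\rho_{z_j}(P_j,P^\star)^2]\le\mathcal B(2N)$. In case (a), both inequalities hold with $\bar r$ in place of $\rho_{z_j}$. In either case,
\begin{equation}\label{eq:track}
 (\E\norm{e_t}^2)^{1/2}\le2(1+a)\Gamma\Lambda\sqrt{\mathcal B(2N)}/N.
\end{equation}

\emph{One step.} The inner product of $\nabla J(\vartheta_t)$ with $v_t/\norm{v_t}$ is at least $\norm{v_t}-\norm{e_t}\ge\norm{\nabla J(\vartheta_t)}-2\norm{e_t}$. This also holds when $v_t=0$. By $L$-smoothness,
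\begin{gather*}
 J(\vartheta_{t+1})\ge J(\vartheta_t)+\frac aN\norm{\nabla J(\vartheta_t)}-\xi_t,\\
 \xi_t:=\frac{2a}N\norm{e_t}+\frac{La^2}{2N^2}.
\end{gather*}
Let $y(\theta)=[J^*-J(\theta)-b]_+$. We always have
\begin{equation}\label{eq:always}
 y(\vartheta_{t+1})\le y(\vartheta_t)+\xi_t.
\end{equation}
If $y(\vartheta_t)\le2\Delta$, then~\eqref{eq:gd} improves this to
\begin{equation}\label{eq:contract}
 y(\vartheta_{t+1})\le(1-1/N)\,y(\vartheta_t)+\xi_t.
\end{equation}

\emph{All stages.} Let $X_i$ be the sum of the $\xi_t$ in stage $i$, and let $X=\sum_iX_i$. Minkowski's inequality and~\eqref{eq:track} give $(\E X_i^2)^{1/2}\le\omega(N_i)\le\zeta_i$.

If $X\le\Delta$, then~\eqref{eq:always} keeps $y\le2\Delta$ throughout. In that case~\eqref{eq:contract} gives $y(\theta_i)\le e^{-1}y(\theta_{i-1})+X_i$ for every $i$. If $X>\Delta$, then $y(\theta_I)\le\Delta+X\le2X^2/\Delta$. Combining the two cases,
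\[
 \E\,y(\theta_I)\le e^{-I}\Delta+\sum_ie^{i-I}\zeta_i+\frac2\Delta\Bigl(\sum_i\zeta_i\Bigr)^2.
\]
The first term is at most $\eps/2$. Since $\sum_{k\ge0}e^{-k/2}<16/6$, the second is at most $\eps/6$, and $\sum_i\zeta_i\le(\eps/6)e^{(I-1)/2}$. Since $e^{I-1}\le2\Delta/\eps$, the third is at most $\eps/9$. Thus $\E\,y(\theta_I)\le\eps$.

\emph{Episode count.} Put $\nu=2$ in case (a), and $\nu=\max\{1,2d/(d+2)\}$ in case (b) with $d\ne2$. Since $\Lambda\ge1$, we have $\omega(N)\le C\Lambda N^{-1/\nu}$, and hence $N_i\le1+(C\Lambda/\zeta_i)^\nu$. For $d=2$, we have $\omega(N)\le C\Lambda\sqrt{\log(2N)}/N$, and hence
\[
 N_i\le1+C(\Lambda/\zeta_i)\sqrt{\log(2+\Lambda/\eps)}.
\]
The $\zeta_i$ form a geometric sequence with least term $\eps/16$. Summing over $i$ proves the stated bounds.\hfill$\square$

\item\label{pf:cor}\textbf{Proof of Corollary~\ref{cor:holder}.}
Consider all pairs $(f,g)$ that obey the norm bound and whose solutions from $\mathcal Z$ stay in $\Ssafe$ for time $\delta$. Let $\mathcal P$ consist of their sampled maps, each paired with the known reward. By~\eqref{eq:safe}, $P^\star\in\mathcal P$.

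All the solutions concerned stay in $\mathcal Q$. Gr\"onwall's inequality therefore gives Assumption~\ref{ass:state}(\ref{it:flow}), and also
\begin{multline*}
 \norm{F^P(z)-F^{P'}(z)}\\
 \le\delta e^{\ell\delta}\sup_{\mathcal Q\times\Ua}\norm{f-f'+(g-g')u}.
\end{multline*}
By the Kolmogorov--Tikhomirov theorem~\cite{kt}, a bounded subset of $C^\beta$ on an $n$-dimensional box can be partitioned into at most $\exp(C\eta^{-n/\beta})$ sets of uniform diameter at most $\eta$. Apply this to each entry of $f$ and $g$, at a scale proportional to $\eta^{1/\alpha}$. This gives Assumption~\ref{ass:state}(\ref{it:entropy}) with $d=n/(\alpha\beta)$, and Theorem~\ref{thm:main}(b) yields~\eqref{eq:rate}.

For an unknown reward, pair each sampled map with every reward that obeys the given bounds. The same theorem shows that this adds $O(\eta^{-(n+m)/\alpha})$ to the logarithm of the number of cells.\hfill$\square$

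\item\label{pf:lower}\textbf{Proof of Theorem~\ref{thm:lower}.}
We place Bakhvalov's randomly signed bumps~\cite{bakhvalov} in the drift. Let $M\in\{1,12N\}$. Choose $M$ disjoint open balls inside the unit ball, with centers $c_1,\dots,c_M$ and radius $\tau=c(n)M^{-1/n}\le1$. Let $\mu_0$ give mass $1/(12N)$ to each center, and put any remaining mass at a point of the unit sphere.

\emph{Plant and safety.} Take a smooth radial $\varphi:\R^n\to[0,1]$, supported in the open unit ball and equal to one for $\norm x\le1/2$. Take a smooth, compactly supported $\chi:\R^n\to[0,1]$ that vanishes for $\norm x\le1$ and equals one for $2\le\norm x\le3$. Let $\mathbf e_1$ be the first coordinate vector. For $\sigma\in\{\pm1\}^M$, set $g=0$ and
\[
 f_\sigma(x)=\lambda\Bigl[-\chi(x)x+\sum_{j=1}^M\sigma_j\tau^\beta
 \varphi\Bigl(\frac{x-c_j}\tau\Bigr)\mathbf e_1\Bigr],
\]
where $\lambda>0$ is fixed below. The bumps have disjoint supports, so the $C^\beta$ norm of $f_\sigma$ is at most $C\lambda$, uniformly in $M$ and $\sigma$.

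Let $h(x)=9-\norm x^2$, $\alpha_1(y)=\lambda y$, and $\Ua=[0,2\pi]$. Then $\psi=-2x^\top f_\sigma+\lambda h$. Checking the ranges $[0,1]$, $[1,2]$, and $[2,3]$ of $\norm x$ gives $\psi\ge\lambda$ on $\Ssafe$. Solutions stay in $\Ssafe$, and $|\dot\psi|\le C\lambda^2$ along them. So Assumption~\ref{ass:safety} holds with $\underline\psi\equiv\lambda$, $M_\psi=C\lambda^2$, and $\delta_0=\delta$.

Fix $\lambda$, independently of $N$, so small that~\eqref{eq:period} holds, $\lambda\delta\le1/2$, and $\ell\delta<\log(1/\gamma)$. Then $\Cdel(x)=\Ua$.

\emph{Reward and policy.} On the $j$th ball, let $\upsilon(x)$ be $\mathbf e_1^\top(x-c_j)$ clipped to the interval with endpoints $\pm(\tau-\norm{x-c_j})$. Let $\upsilon=0$ elsewhere. This function is $1$-Lipschitz. Put
\[
 r(x,u)=\tfrac1{24}\operatorname{sgn}(\upsilon(x))\,|\upsilon(x)|^\alpha\sin u-\cos u,
\]
with $\operatorname{sgn}(0)=0$. Then $|r|\le2$, and for $\alpha>0$ the reward is $\alpha$-H\"older in $x$ with $L_r\le1$.

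Choose twice continuously differentiable functions $\phi_1,\phi_2$, constant on each of the half-lines $\theta\ge4$ and $\theta\le-4$, as follows. The function $\phi_1$ is odd, nondecreasing, bounded by $1/4$, and equal to $\theta/16$ on $[-3,3]$. The function $\phi_2$ equals $[|\theta|-1]_+^3/64$ on $[-3,3]$ and lies in $[1/8,1/4]$ elsewhere. The density
\[
 \pi_\theta(u)=\frac{1+\phi_1(\theta)\sin u+\phi_2(\theta)\cos u}{2\pi},\qquad u\in\Ua,
\]
is bounded below and has bounded derivatives. It satisfies Assumption~\ref{ass:policy}, and $L_\pi=0$.

\emph{Return.} The solution from $c_j$ moves in the direction $\sigma_j\mathbf e_1$ and stays in its ball. Changing $\sigma_j$ reflects it about $c_j$. After one period it has moved a distance $\lambda\delta\tau^\beta\le\tau/2$. The point on the unit sphere is an equilibrium with $\upsilon=0$. Therefore
\begin{equation}\label{eq:hardJ}
 J(\theta)=\tfrac12\bigl(A\phi_1(\theta)-H\phi_2(\theta)\bigr),\qquad
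 A=\frac{A_0\,\Omega}{12N},
\end{equation}
where $\Omega=\sum_j\sigma_j$ and $|A|\le H/24$. The number $A_0$ does not depend on $\sigma$, and $A_0\ge\gamma(\lambda\delta\tau^\beta)^\alpha/24$.

\emph{Gradient dominance.} Take $\theta_0=2$ and $\Delta=H/64$. From $0=J(0)\le J^*\le|A|/8$ we get
\[
 J^*-J(2)\le3|A|/16+H/128\le\Delta.
\]
For $|\theta|>3$, we have $J(\theta)\le|A|/8-H/16<-2\Delta$. So the level set in Assumption~\ref{ass:gd} with $b=0$, and in particular a maximizer, lies in $[-3,3]$. On this interval $J$ is concave, which gives $J^*-J(\theta)\le6|J'(\theta)|$. This proves (a).

\emph{Information bound.} Draw $\sigma$ uniformly. Let $\hat\sigma=1$ if $\hat\theta>0$, and $\hat\sigma=-1$ otherwise. If $\hat\sigma\Omega<0$, then $J(\hat\theta)\le0$, whereas $J^*\ge J(\operatorname{sgn}A)=|A|/32$. Hence
\begin{equation}\label{eq:bayes}
 \E[J^*-J(\hat\theta)]\ge\frac{A_0}{768N}\bigl(\E|\Omega|-\E[\hat\sigma\Omega]\bigr).
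\end{equation}

An episode from $c_j$ depends on $\sigma$ only through $\sigma_j$, and we may reveal that sign to the learner. Each episode starts at a center with probability $M/(12N)$, independently of the past. So the expected number of revealed signs is at most $M/12$.

Let $\Omega'$ be their sum. Each newly revealed sign is a fresh fair coin, so $\E[\Omega'^2]\le M/12$. The unrevealed signs have conditional mean zero. Thus
\[
 \E[\hat\sigma\Omega]=\E[\hat\sigma\Omega']\le\sqrt{M/12}.
\]
On the other hand, H\"older's inequality and $\E\Omega^4\le3M^2$ give
\[
 \E|\Omega|\ge\frac{(\E\Omega^2)^{3/2}}{(\E\Omega^4)^{1/2}}\ge2\sqrt{M/12}.
\]
The right side of~\eqref{eq:bayes} is therefore at least $cM^{1/2-\alpha\beta/n}/N$, and some $\sigma$ has at least this expected gap. Take $M=12N$ if $n\ge2\alpha\beta$, and $M=1$ otherwise.\hfill$\square$

\item\label{pf:gauss}\textbf{Proof of Proposition~\ref{prop:gauss}.}
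Let $\bar u(x)$ and $\Xi(x)$ be the mean and covariance of $\pi(\cdot\mid x)$. Direct differentiation gives
\begin{equation}\label{eq:gscore}
\begin{aligned}
 s_\theta&=\Phi^\top\Sigma^{-1}(u-\bar u),\\
 \nabla s_\theta&=-\Phi^\top\Sigma^{-1}\Xi\,\Sigma^{-1}\Phi.
\end{aligned}
\end{equation}
Both are uniformly bounded, because $\Ssafe$ and $\Ua$ are bounded. Hence $p_{\theta,k}\le e^{C(k+1)\norm\theta}p_{0,k}$, and Assumption~\ref{ass:policy} follows.

Put $\Upsilon=1+\norm\theta$. On $\Cdel(x)$, the density is proportional to the exponential of
\[
 (\Phi(x)\theta+\phi_0(x))^\top\Sigma^{-1}u-\tfrac12u^\top\Sigma^{-1}u.
\]
This expression is $C\Upsilon$-Lipschitz on $\Ssafe\times\Ua$. We claim that
\begin{equation}\label{eq:tv}
 \int|\pi(u\mid x)-\pi(u\mid x')|\,du\le C\Upsilon\norm{x-x'}.
\end{equation}
The left side is at most two, so we may assume that $\Upsilon\norm{x-x'}$ is small. Let $L_\psi$ be the Lipschitz constant of $\underline\psi$ in $x$, and put
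\[
 t=\frac{L_\psi\norm{x-x'}}{m_{\mathrm{act}}-M_\psi\delta}<1.
\]
Let $u^*$ maximize $\underline\psi(x,\cdot)$ over $\Ua$. For $u\in\Cdel(x)$, concavity gives
\[
 \underline\psi\bigl(x,(1-t)u+tu^*\bigr)\ge M_\psi\delta+L_\psi\norm{x-x'}.
\]
So the map $u\mapsto(1-t)u+tu^*$ sends $\Cdel(x)$ into $\mathcal D=\Cdel(x)\cap\Cdel(x')$. A change of variables yields
\[
 \pi(\mathcal D\mid x)\ge(1-t)^me^{-C\Upsilon t}\ge1-C\Upsilon\norm{x-x'},
\]
and the same bound holds for $x'$. After conditioning on $\mathcal D$, the log-ratio of the two densities is at most $C\Upsilon\norm{x-x'}$ in absolute value. This proves~\eqref{eq:tv}.

By~\eqref{eq:tv}, $\bar u$ and $\Xi$ are $C\Upsilon$-Lipschitz in $x$. So are the bounded expressions in~\eqref{eq:gscore}, which are defined for all $u\in\Ua$. Combining this with~\eqref{eq:dpi} and~\eqref{eq:tv} gives the required bounds for $\nabla\pi$ and $\nabla^2\pi$.\hfill$\square$

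\end{enumerate}
\end{document}
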